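\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\W}{$\mathcal{W}$}

\title{A short hardness proof for individual-based stability in hedonic games based on the best or worst players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In B- and \W-hedonic games, a player judges a coalition by its best or its worst other member, respectively, and rejects any coalition that contains an unacceptable player. Aziz, Harrenstein, and Pyrga proved that it is NP-complete to decide whether such a game has a Nash stable partition, and likewise for individual stability. We give one short reduction that covers both classes of games and both stability concepts, even for strict preferences. It starts from graph 3-colorability and needs no variable or clause gadgets. The players are the vertices of a graph and six others.
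\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Proof & Reduction from & Unstable cycles & Strict preferences\\
\midrule
Aziz et al.~\cite{AHP} & \textsc{Sat} & a 5-cycle per clause & all but IS for \W\\
Peters, Elkind~\cite{PE} & restricted \textsc{3Sat} & a 9-cycle per variable & all cases\\
Theorem~\ref{th:main} & \textsc{3-Colorability} & one 5-cycle in total & all cases\\
\bottomrule
\end{tabular}
\medskip
\caption{Hardness proofs that cover Nash stability (NS) and individual stability (IS) in both B- and \W-hedonic games.}
\label{tab:proofs}
\end{table}

A basic question in coalition formation is whether players can be grouped so that nobody moves to another group. In a \emph{hedonic game}~\cite{BJ,DG}, each player cares only about who is in his own coalition. A partition is \emph{Nash stable} if no player wants to move, and \emph{individually stable} if every move that a player wants to make is vetoed by a member of the receiving coalition.

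A compact way to specify such a game is to let each player rank the individual players and judge a coalition by the best or the worst of his companions~\cite{CR}. Hajdukov\'a~\cite{Haj} asked for the complexity of individual-based stability in this setting. Aziz, Harrenstein, and Pyrga~\cite{AHP} considered, among others, B- and \W-hedonic games, in which one unacceptable companion spoils a coalition. Their main hardness result \cite[Theorems~1--4]{AHP} says that for both classes and both stability concepts, the existence problem is NP-complete. Three of these four cases are obtained even for strict preferences. This result is our subject. We do not revisit their algorithms for $\mathcal B$-hedonic games, a different class in which a good companion outweighs an unacceptable one.

\paragraph{Contributions}
We prove all four cases, with strict preferences, from a single preference profile (see Table~\ref{tab:proofs}). The only outside fact used is the NP-completeness of 3-colorability.

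The idea is as follows. If adjacent vertices of a graph find each other unacceptable, then a stable partition is already a proper coloring, and it only remains to limit the number of colors. One extra player does this for the whole graph. He is needed to stabilize a ring of five players, but would leave for any color class that misses a fixed triangle. So every color class meets that triangle, and there are only three. No gadget is needed to choose truth values, keep their copies consistent, or test clauses. In the other direction, every coalition in the partition we build is a maximal set of mutual friends, so its stability does not depend on how anyone orders his friends.

\section{Related work}

The reduction for strict preferences in~\cite{AHP} has five players for each clause, one for each variable, and one for each occurrence of a literal. A second profile, with ties, handles individual stability in \W-hedonic games. Aziz~\cite{Aziz} gave another proof for Nash stability, by reducing minimum maximal matching to marriage games with ties.

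The closest earlier work is that of Peters and Elkind~\cite[Theorem~2]{PE}. They covered all four cases with strict and mutual preferences, and were the first to settle individual stability for \W-hedonic games with strict preferences. Thus the statement of Theorem~\ref{th:main} is known, and our contribution is its proof. Their more elaborate reduction also applies to many other classes of games and gives each player at most three friends. Ours gives no such bound.

Several of our ingredients are borrowed. The ring is the \emph{extended stalker game} of~\cite{AHP}, and a five-player cycle of this kind goes back to Bogomolnaia and Jackson~\cite{BJ}. Building a reduction around a small game without a stable outcome is standard~\cite{PE,SD}. A single such game, attached to a player who can be lured away, appears for example in a reduction for additively separable games~\cite[Lemma~C.2]{BBK}. The link between avoiding enemies and graph coloring is also familiar. Schierreich and Schlotter~\cite{SS} use it in a model that prescribes the number of coalitions, whereas here stability itself has to enforce that number.

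\section{Preliminaries}

\paragraph{Hedonic games}
Let $N$ be a finite set of players. A \emph{coalition} is a non-empty subset of $N$. In a hedonic game, each player $i$ has a complete and transitive preference relation $\succsim_i$ over the coalitions that contain him, with strict part $\succ_i$. For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition that contains $i$.

\paragraph{Classes of hedonic games}
Our games are given by a weak order on $N$ for each player $i$, also written $\succsim_i$. Preferences are \emph{strict} if these orders on players have no ties. We call $j$ a \emph{friend} of $i$ if $j\succ_i i$, and an \emph{enemy} of $i$, or \emph{unacceptable} to $i$, if $i\succ_i j$. Strict preferences are \emph{mutual} if friendship is symmetric. In that case, a \emph{clique} is a coalition in which every two members are friends.

For a coalition $S\ni i$, let $b_i(S)$ and $w_i(S)$ be a best and a worst member of $S\setminus\{i\}$ according to $i$. Both are defined to be $i$ when $S=\{i\}$.
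\begin{itemize}
\item In a \emph{B-hedonic game}, the coalitions containing an enemy of $i$ are tied for $i$ and lie strictly below all others. Among the others, $S\succsim_i T$ if and only if $b_i(S)\succsim_i b_i(T)$.
\item A \emph{W-hedonic game} is defined in the same way, with $w_i$ in place of $b_i$.
\item In a \emph{\W-hedonic game}, $S\succsim_i T$ if and only if $w_i(S)\succsim_i w_i(T)$, for all $S,T\ni i$.
\end{itemize}
The reduction uses only the following common properties.

\begin{observation}\label{obs}
Consider a B-, W-, or \W-hedonic game with strict preferences. Let $S$ and $T$ be coalitions containing $i$, where $S$ contains no enemy of $i$.
\begin{enumerate}
\item[(a)] $S\succsim_i\{i\}$. If $T$ contains an enemy of $i$, then $\{i\}\succ_i T$.
\item[(b)] If $S\neq\{i\}$ and $i$ ranks each member of $S\setminus\{i\}$ above each member of $T$, then $S\succ_i T$.
\item[(c)] If $i$ ranks $j$ first, then $S\cup\{j\}\succsim_i S$.
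\end{enumerate}
\end{observation}
Part (a) is immediate from the definitions. Part (b) holds because $b_i(S),w_i(S)\in S\setminus\{i\}$ and $b_i(T),w_i(T)\in T$. In (c), adding $j$ brings in no enemy and lowers neither $b_i$ nor $w_i$.

\paragraph{Stability concepts}
A \emph{deviation} from a partition $\pi$ is a move of a player $i$ to some $T\in\pi\cup\{\emptyset\}$ such that $T\cup\{i\}\succ_i\pi(i)$. It is \emph{welcomed} if $T\cup\{i\}\succsim_j T$ for all $j\in T$. A partition is \emph{Nash stable (NS)} if it has no deviation, and \emph{individually stable (IS)} if it has no welcomed deviation. In particular, NS implies IS.

\section{B- and \W-hedonic games: Nash \& individual stability}

\begin{theorem}\label{th:main}
For each of the classes of B-, W-, and \W-hedonic games, it is NP-complete to decide whether an NS partition exists, and NP-complete to decide whether an IS partition exists. This holds even if preferences are strict and mutual.
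\end{theorem}

\begin{proof}
The problems are in NP, with or without ties, because a partition allows only $O(|N|^2)$ moves and each can be checked in polynomial time.

For hardness we reduce from \textsc{3-Colorability}, the NP-complete problem of deciding whether the vertices of a non-empty graph $G=(V,E)$ can be partitioned into at most three independent sets~\cite{GJS}. We may assume that \emph{every vertex lies in a triangle}, since joining a vertex to both ends of a new, separate edge does not affect 3-colorability. Fix one triangle $\Delta\subseteq V$.

The players are the vertices, a \emph{stalker} $s$, and five \emph{ring players} $1,\dots,5$, whose numbers are read modulo $5$. For $v\in V$, let $F_v$ be the set of vertices other than $v$ that are not adjacent to $v$. The preferences are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;:\quad}l@{\qquad}l}
v & F_v\succ v & \text{for } v\in\Delta,\\
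v & s\succ F_v\succ v & \text{for } v\in V\setminus\Delta,\\
s & V\setminus\Delta\succ 1\succ s,\\
1 & 2\succ 5\succ s\succ 1,\\
i & i+1\succ i-1\succ i & \text{for } i=2,3,4,5.
\end{array}
\]
Each set is listed in an arbitrary strict order. All unlisted players are enemies and follow in an arbitrary strict order. This profile is strict and mutual, and can be built in polynomial time. No two friends of a ring player are friends with each other, so
\begin{equation}\label{eq:pair}
\text{a clique that contains a ring player has at most two members.}
\end{equation}

Fix any of the three classes of games. As NS implies IS, it suffices to show that a 3-coloring yields an NS partition and that an IS partition yields a 3-coloring.

\medskip\noindent
\emph{From a coloring to an NS partition.}
Let $C_1,C_2,C_3$ be the classes of a 3-coloring. Each of them meets every triangle of $G$. Consider the partition into cliques
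\[
\pi=\bigl\{C_1,\ C_2,\ C_3,\ \{s,1\},\ \{2,3\},\ \{4,5\}\bigr\}.
\]
All six cliques are maximal. For the three pairs, this is~\eqref{eq:pair}. As for $C_k$, a vertex outside $C_k$ lies in a triangle and so has a neighbor in $C_k$, the stalker has an enemy in $C_k\cap\Delta$, and the ring players are enemies of all vertices. Thus every player has no enemy in his own coalition and has one in each other coalition. By Observation~\ref{obs}(a), $\pi$ is NS.

\medskip\noindent
\emph{From an IS partition to a coloring.}
Let $\pi$ be IS. All its coalitions are cliques, since a player who is with an enemy would leave to be alone.

No ring player $i$ is alone. Otherwise $i-1$, who ranks $i$ first, would gain by joining him and would be welcomed, by Observation~\ref{obs}(b) and~(a). By~\eqref{eq:pair}, each ring player therefore has exactly one partner. Since five is odd, one of them has a partner outside the ring. The only possibility is $\{s,1\}\in\pi$.

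It follows that the coalitions containing vertices partition $V$, and they are independent sets of $G$ because adjacent vertices are enemies. Suppose that one of them, $T$, misses $\Delta$. Then $s$ ranks all members of $T$ above both $1$ and himself, so he gains by joining $T$, by Observation~\ref{obs}(b). All members of $T$ rank $s$ first, so he is welcomed, by Observation~\ref{obs}(c). This contradicts IS. Hence each of these disjoint independent sets contains one of the three vertices of $\Delta$, and $G$ is 3-colorable.
\qed
\end{proof}

\section{Conclusions}

Aziz, Harrenstein, and Pyrga attributed the hardness of these games to the rule that one unacceptable player spoils a coalition. The proof above makes this explanation concrete: the rule turns stable partitions into proper colorings, and six extra players bound the number of colors. The choice between the best and the worst companion plays no part beyond Observation~\ref{obs}. In particular, the same reduction works if some players judge by the one and the rest by the other.

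\end{document}
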